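# Counting Triangle-free 2-matchings in General Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple 2-matching in a graph is an edge set that meets each node at most twice. Hartvigsen and Mömke showed how to optimize over those that contain no triangle. We show that these can also be approximately counted and sampled in randomized polynomial time, in every graph, with polynomially bounded edge weights. The same holds for those with exactly $j$ edges, provided that those with $j-1$ edges outweigh them by at most a polynomial factor. For unit weights and fixed $\delta>0$, this covers every $j$ up to $1-\delta$ times the maximum cardinality. For triangle-free 2-factors the proviso remains an assumption.

The proofs rest on a weight-preserving exchange theorem that allows triangles to overlap arbitrarily. We also show that no matching gadget simulates a forbidden triangle. Finally, unless NP = RP, the weighted counting result fails once all cycles of length at most $k$ are forbidden, for any $k\ge4$.

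**Keywords:** combinatorial optimization; matchings; approximate counting

## 1 Introduction

Throughout, $G=(V,E)$ is a simple graph with $n$ nodes and $m\ge1$ edges. A *simple 2-matching* is a set $M\subseteq E$ in which every node has degree at most 2. It is a *2-factor* if it has $n$ edges. It is *$k$-restricted* if all its cycles have more than $k$ edges, and *tri-free* if it is 3-restricted. As $k$ grows, the $k$-restricted 2-factors shrink to the Hamilton cycles, and one would like to know how much of matching theory survives along the way.

For $k=2$, Tutte's gadget [19] turns 2-factors into perfect matchings. For $k=3$, Hartvigsen [6] gave a polynomial-time algorithm for the maximum cardinality problem, and pointed out that no corresponding reduction was known. Mömke [14] has since solved the weighted problem.

Here we go from finding one tri-free simple 2-matching to sampling and counting all of them. Our main result is a fully polynomial randomized approximation scheme (FPRAS) for their number, with no restriction on the graph. It allows polynomially bounded edge weights, and in this weighted form it reaches the last tractable level of the hierarchy, unless NP = RP. We also show that a forbidden triangle cannot be replaced by a matching gadget.

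We do not obtain an FPRAS for tri-free 2-factors in all graphs. Our running time for 2-factors depends on the ratio of nearly perfect solutions to perfect ones, as in the theorem of Jerrum and Sinclair [9] for matchings.

### 1.1 Related work

Cunningham [4] proved that the degree sequences of tri-free simple 2-matchings form a jump system, and Kobayashi [11] proved the weighted analogue, M-concavity. Paluch [16] and Kobayashi and Noguchi [12] decomposed the difference of two such 2-matchings into feasible exchanges. Mömke [14] uses exchanges that can be applied simultaneously, and he groups the triangles in the union of two solutions by shared edges, as we do. Iwamasa, Kobayashi and Takazawa [8] treat forbidden subgraphs as local constraints.

These results show that exchanges exist. Counting requires more: the exchanges must not send exponentially many pairs of solutions to the same pair.

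Our outline follows Jerrum and Sinclair [9], including the passage from all matchings to those of one cardinality. Choosing exchanges by random local pairings is McQuillan's method of *winding* [13]. Huang, Lu and Zhang [7] applied it to $b$-matchings with $b\le7$; see also Chen and Gu [3]. In these works each edge occurs in two constraints, whereas in our problem it may occur in $n$. An FPRAS for perfect matchings in general graphs has recently been announced [15]. We do not use it.

McQuillan showed that functions computed by matching gadgets are windable. Theorems 3 and 4 below show that the converse fails for six variables. An even delta-matroid with no matching gadget was found earlier by Kazda, Kolmogorov and Rolínek [10].

### 1.2 Overview of the paper

The sampler repeatedly adds or deletes a random edge. To analyze it, we take a red solution and a blue solution and gradually interchange their colors. For ordinary 2-matchings, one pairs red with blue edges uniformly at random at each node and switches the resulting trails.

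This can create a triangle. If $uv$ and $ux$ are red and $vx$ is blue, switching a trail through $vx$ may make all three red. Pairing $uv$ with $vx$ prevents this. However, the probability of a system of pairings must not change when a trail is switched. A constant-factor error per triangle would become exponential along a long trail.

We obtain exact probabilities by working in the union of the two solutions. This graph has maximum degree 4, so its triangles form *clusters* of only a few shapes. Each cluster has at most six connections to the rest of the union, and the large clusters are thin strips or rings. We solve the pairing problem for each shape and then assemble the solutions.

### 1.3 Organization of the paper

Section 2 states the counting theorems and Section 3 the exchange theorem. Section 4 proves the two negative results. Section 5 develops the structures used in the analysis. The algorithm is in Section 6 and the remaining proofs are in Section 7.

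## 2 The counting theorems

Give the edges positive rational weights $w_e$, and put $w(M)=\prod_{e\in M}w_e$ and $\Lambda=\max(1,\max_e w_e)$. Let $Z=Z(G,w)$ be the total weight of the tri-free simple 2-matchings, and let $Z_j$ be the total weight of those with $j$ edges. Let $\nu$ be their maximum cardinality, and put $\pi(M)=w(M)/Z$.

Let $0<\varepsilon<1$. To *estimate* a number is to compute it within a factor $1\pm\varepsilon$ with probability at least $3/4$. To *sample* from a distribution is to do so within total variation distance $\varepsilon$.

**Theorem 1.** *For every graph, one can estimate $Z$ and sample from $\pi$ in time polynomial in the input length, $\Lambda$ and $1/\varepsilon$. In particular, the number of tri-free simple 2-matchings has an FPRAS.*

**Theorem 2.** *Given $1\le j\le\nu$ and a number $q\ge Z_{j-1}/Z_j$, one can estimate $Z_j$, and sample from $\pi$ conditioned on $|M|=j$, in time polynomial in the input length, $\Lambda$, $q$ and $1/\varepsilon$. For unit weights, $\delta>0$ and $j\le(1-\delta)\nu$, one may take $q=2n^2m^{1/\delta}$.*

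The case $j=n$ concerns tri-free 2-factors.

## 3 An exchange theorem

Attach two pendant edges, called *ports*, to each node of $G$. A *completion* is a set $M\cup P$ in which $M$ is a tri-free simple 2-matching, $P$ is a set of ports, and every node of $G$ has degree 2. Let $F(P)$ be the total weight of the sets $M$ for which $M\cup P$ is a completion. Thus $F(P)$ is the total weight of the solutions with one given degree sequence.

A *pairing* of a set is a partition of it into sets of size two.

**Theorem 3.** *For all port sets $P,P'$ and all pairings $\mathcal P$ of $P\Delta P'$, there are numbers $B(P,P',\mathcal P)\ge0$ such that*
$$F(P)F(P')=\sum_{\mathcal P}B(P,P',\mathcal P)$$
*and*
$$B(P,P',\mathcal P)=B(P\Delta a,\,P'\Delta a,\,\mathcal P)\quad\text{for every }a\in\mathcal P .$$

In the language of [13], $F$ is even-windable. Grouping the pairings by the partner of a port $p\in P\Delta P'$ gives
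$$F(P)F(P')\le\sum_{p'\in(P\Delta P')\setminus\{p\}}F(P\Delta\{p,p'\})\,F(P'\Delta\{p,p'\}).$$
With $w_e=\tau^{c_e}$ and $\tau\to\infty$, this becomes the exchange inequality of [11].

Call a completion *standard* if every node that uses exactly one port uses its first port. Each $M$ has a unique standard completion.

**Corollary 3.1.** *If $0\le i<k\le\nu$, then $Z_iZ_k\le2n^2Z_{i+1}Z_{k-1}$.*

*Proof.* Let $P$ and $P'$ be standard port sets for solutions with $i$ and $k$ edges. Then $|P|>|P'|$, so every pairing of $P\Delta P'$ has a pair $a\subseteq P\setminus P'$. By Theorem 3,
$$F(P)F(P')\le\sum_{a\subseteq P\setminus P',\ |a|=2}F(P\setminus a)\,F(P'\cup a).$$
Sum over $P$ and $P'$. There are at most $2n^2$ pairs $a$, and for each of them the two degree sequences on the right determine those on the left. □

## 4 Two limitations

Suppose each node of a triangle has two outside edges. A gadget that replaces the triangle must accept a set $P$ of outside edges exactly when $F(P)>0$.

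**Theorem 4.** *Let $G$ be a triangle. There is no graph $H$, having the six ports among its nodes, such that $H-P$ has a perfect matching exactly when $F(P)>0$. More generally, over no field is there an alternating matrix $A$, with an index set $I$ containing the ports, such that the principal submatrix $A[I\setminus P]$ is nonsingular exactly when $F(P)>0$.*

*Proof.* The first assertion follows from the second by taking the Tutte matrix [18].

Suppose $A$ exists. The set of all ports is accepted, so we may take the Schur complement $A'$ on the ports. It is alternating. Moreover, $A'[U]$ is nonsingular exactly when the numbers of elements of $U$ at the three nodes are, in some order,
$$(0,0,0),\qquad(1,1,0)\qquad\text{or}\qquad(2,1,1).$$

Split $A'$ into $2\times2$ blocks indexed by the nodes. The diagonal blocks vanish because $(2,0,0)$ is not listed. The other blocks are singular because $(2,2,0)$ is not listed. Hence there are vectors $a_{uv}$ with $A'_{uv}=\pm a_{uv}a_{vu}^{\mathsf T}$.

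It follows that $A'=KJK^{\mathsf T}$, where $J$ is a signed permutation matrix and $K$ is block diagonal. The block $K_u$ has the two vectors $a_{uv}$ as its columns. If $K_u$ were singular, the two rows of $A'$ at $u$ would be dependent, which is impossible because $(2,1,1)$ is listed. So $A'$ is nonsingular, although $(2,2,2)$ is not listed. □

**Note:** Theorem 4 concerns local replacement. It does not exclude reductions of other kinds.

The next proof uses a square with two heavy edges to make two other edges conflict. This idea is familiar from hardness results for weighted square-free 2-factors, which go back to Vornberger [20].

**Theorem 5.** *Fix $k\ge4$. Unless NP = RP, the total weight of the $k$-restricted simple 2-matchings has no FPRAS. This holds even for bipartite graphs of maximum degree 3 with integer weights bounded by a constant depending on $k$.*

*Proof.* Let $Q$ be a graph of maximum degree 3 with $h$ nodes. For some $\gamma>0$, it is NP-hard to approximate its independence number $\alpha(Q)$ within an additive error of $\gamma h$ [1].

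For each node $i$ of $Q$, take a cycle $C_i$ of length $6k$ whose edges are alternately *on* and *off*. Mark three equally spaced on-edges. Give one on-edge value 3 and all other edges value 2.

For each edge $ij$ of $Q$, join a marked edge of $C_i$ to a marked edge of $C_j$ by two new edges that form a square. Use each marked edge at most once, and respect fixed bipartitions of the cycles. Attach a pendant edge to each remaining cycle node. All the new edges have value 13. The graph has at most $12kh$ edges, and the squares are its only cycles of length at most $k$.

A $k$-restricted simple 2-matching of maximum total value contains every edge of value 13. Otherwise we could insert a missing one and delete the at most four adjacent edges, losing at most 12. Its other edges therefore form a matching in each $C_i$. The on-edges have total value $6k+1$, the off-edges have $6k$, and every other matching has less. The cycles that use all their on-edges form an independent set of $Q$, and every independent set can be used. So the optimum $\mathrm{OPT}$ equals $\alpha(Q)$ plus a known number.

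Give an edge of value $c$ the weight $\lambda^c$. The total weight then lies between $\lambda^{\mathrm{OPT}}$ and $2^{12kh}\lambda^{\mathrm{OPT}}$. For a sufficiently large constant integer $\lambda$, an estimate within a factor 2 determines $\alpha(Q)$ within $\gamma h$. □

## 5 Structures for the analysis

### 5.1 Gadgets and cubes

From now on, a *gadget* has an even number of *terminals*, possibly some inner edges, and a set of *states* with positive weights $\operatorname{wt}(x)$. A state colors each terminal and inner edge red or blue. Interchanging the colors of a state $x$ must give a state $\bar x$ of the same weight.

**Definition:** A *cube* consists of a pairing $\mathcal P$ of the terminals and states $x_U$, for $U\subseteq\mathcal P$, with two properties:

- The terminals on which $x_U$ differs from $x_\emptyset$ are those in the pairs of $U$.
- $x_{\mathcal P\setminus U}=\bar x_U$.

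To *switch* a pair $a$ is to pass from $x_U$ to $x_{U\Delta\{a\}}$. If there are no terminals, a cube is a set $\{x,\bar x\}$, and switching interchanges its members.

A *decomposition* of a set of states assigns numbers $\beta(Q)\ge0$ to the cubes $Q$ inside that set, so that each of its states satisfies
$$\operatorname{wt}(x)=\sum_{Q\ni x}\beta(Q).\tag{1}$$

Let $\Sigma$ be a set of states closed under $x\mapsto\bar x$. Its *profile* assigns to each coloring of the terminals the total weight of the states of $\Sigma$ that extend it.

**Observation 1:** The set $\Sigma$ has a decomposition if its profile is a nonnegative combination of indicators of cubes of terminal colorings.

To see this, take a term with coefficient $\gamma$. For each complementary pair of colorings in it, choose a state extending one of them, with probability proportional to weight, and use the complementary state for the other. Give each resulting cube $\gamma$ times its probability. Summing over the terms gives (1).

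With zero or two terminals a decomposition always exists. Our gadgets with four or six terminals will have an even number of red terminals in every state.

Call a nonnegative vector of length four *polygonal* if no entry exceeds the sum of the others. Such a vector is a nonnegative combination of 0/1 vectors with two ones: lay out arcs of these lengths around a circle and pair antipodal points.

**Four terminals.** Up to interchanging colors there are four even colorings, and any two of these classes form a cube. So a polygonal profile suffices.

**Six terminals.** Divide the terminals into two ordered triples. A colored triple has *type* 0 if it is monochromatic, and type $i\in\{1,2,3\}$ if its $i$th member differs from the other two. The two types determine an even coloring up to interchanging colors. Hence the profile is a $4\times4$ matrix.

Switching two suitable members of a triple changes its type to any other type. So every $2\times2$ submatrix corresponds to a cube, with one pair inside each triple and one pair between them. It therefore suffices to write the profile as a sum of outer products $a\otimes b$ of polygonal vectors.

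### 5.2 Clusters

A *cluster* is a connected simple graph with all degrees between 2 and 4, in which the neighborhood of every node induces a connected graph. Such graphs were studied in [2, 5]. We derive the list that we need.

The *strip* $S_r$ has nodes $1,\dots,r$, two of them adjacent when they differ by 1 or 2. The *ring* on $r$ nodes is defined in the same way modulo $r$. An *ear* on an edge is a new node adjacent to its two ends. The wheel $W_4$ is a 4-cycle together with a hub.

**Proposition 1.** *Every cluster is one of the following.*

- **C1:** *A strip $S_r$ with $r\ge3$.*
- **C2:** *$K_{1,1,3}$, or a triangle with an ear on each edge.*
- **C3:** *$K_4$ or $W_4$, with at most two ears, placed on disjoint edges whose ends have degree 3.*
- **C4:** *A graph with at most six nodes and $\sum_v(4-\deg v)\le2$.*
- **C5:** *A ring on at least seven nodes.*

*Proof.* Suppose first that the cluster contains $H=K_4$ or, failing that, $H=W_4$. Then $H$ is induced, and each of its nodes has at most one outside neighbor.

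Let $x$ be an outside neighbor of $v\in H$. The neighborhood of $v$ is connected, so $x$ is also adjacent to a neighbor of $v$ in $H$. The neighborhood of $x$ is connected, and the neighbors of $x$ in $H$ have no other outside neighbor, so $x$ has no neighbor outside $H$. If some such $x$ has at least three neighbors, it is the only outside node and we have C4. Otherwise we have C3.

We may now assume that every neighborhood induces a tree. If one of these trees is $K_{1,3}$, some edge lies in three triangles. Its ends have degree 4, and connectivity of the neighborhoods prevents the other three nodes from having further neighbors. This gives $K_{1,1,3}$. So assume that all neighborhoods are paths. Then every edge lies in at most two triangles.

Suppose that each edge of some triangle lies in a second triangle. The three new nodes are distinct and nonadjacent, since there is no $K_4$ or $W_4$. As before, they have no further neighbors. This gives the second graph in C2.

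In the remaining case, take a largest subgraph $S_r$, and suppose it is not the whole cluster. Every edge of a cluster lies in a triangle, and its triangles are connected through shared edges. So a new triangle shares an edge with a triangle of the strip. The latter must be an end triangle, because the others already share two edges.

By symmetry we may take the shared edge to be $12$. For $r\le4$ this is a relabeling. For $r\ge5$, the neighborhood of node 3 is the path $1,2,4,5$, which excludes the edge $13$.

Let the new triangle be $12x$. By maximality, $x$ is in the strip. We have $x\ne4$ since there is no $K_4$. So $x$ gains two edges, which forces $x=r\ge5$. If $r=5$, the nodes $2,3,4,5$ form a $K_4$. If $r=6$, the neighborhood of node 2 contains a 4-cycle. Hence $r\ge7$.

The neighborhood $\{1,2,r-2,r-1\}$ of $r$ must be connected, and the nodes 2 and $r-2$ already have degree 4. So 1 is adjacent to $r-1$. This completes a ring, which is 4-regular and is therefore the whole cluster. □

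Put $s=1/\sqrt2$. We turn a cluster into a gadget by attaching $4-\deg v$ terminals, called *wires*, to each node $v$. A state is a coloring with no monochromatic triangle in which exactly two of the four edges and wires at each node are red. Its weight is $s^b$, where $b$ is the number of nodes of degree 2 whose two edges have different colors. Counting red incidences shows that the number of red wires is even.

The *middle edges* of a strip $S_r$ with $r\ge6$ are the edges $ij$, $i<j$, with $j\ge4$ and $i\le r-3$. All edges of a ring in C5 are middle edges. Other clusters have none.

**Proposition 2.** *Every cluster gadget has a decomposition in which any two states of a cube agree on all middle edges or disagree on all middle edges.*

*Proof.* Clusters C4 and C5 have at most two terminals, and a ring has none, so these cases are immediate.

**Case C3.** The profiles of $K_4$ and $W_4$, with the monochromatic class first, are $(3,2,2,2)$ and $(4,2,2,2)$. Indeed, if all wires are red, the red edges form a perfect matching of $K_4$, or two consecutive spokes and the opposite rim edge of $W_4$. If two wires are red, each color forms a Hamilton path between its two wires, and there are two such colorings.

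Now add one or two ears. There are two classes in which the wires of an ear differ. They have equal entries, namely $2(2s)$ with one ear and $2(2s)^2$ with two. In the other two classes the colors of the ear edges are determined, so those entries are at most 4. The profile is polygonal.

**Case C1.** Regard the wires as edges to extra nodes $-1,0,r+1,r+2$. For $0\le i\le r$, let *cut $i$* be the ordered triple
$$\{i-1,i+1\},\quad\{i,i+1\},\quad\{i,i+2\}.$$
Cuts 0 and $r$ are the two triples of terminals. Consecutive cuts share an edge, so the sequence of their types determines the coloring up to interchanging colors.

The degree condition at node $i+1$ permits exactly the following changes of type from cut $i$ to cut $i+1$:
$$0\to1,\qquad 1\to2\text{ or }3,\qquad 2\to2\text{ or }3,\qquad 3\to0.$$
The triangle $\{i,i+1,i+2\}$ is monochromatic exactly when the change is $1\to3$. Hence the states are counted by $NT^{r-2}N$, where rows and columns are numbered from 0 and
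$$N=\begin{pmatrix}0&1&0&0\\0&0&1&1\\0&0&1&1\\1&0&0&0\end{pmatrix},\qquad
T=\begin{pmatrix}0&1&0&0\\0&0&1&0\\0&0&1&1\\1&0&0&0\end{pmatrix}.$$

For $r=3$ every state has weight $1/2$, and
$$NTN=(1,1,1,1)\otimes(0,0,1,1)+(0,1,1,0)\otimes(1,1,0,0).$$

For $r\ge4$ the weights multiply rows 1 and 2, and columns 2 and 3, by $s$. The profiles for $r=4$ and $r=5$ are therefore
$$\begin{pmatrix}1&0&s&s\\s&s&1&1\\s&s&1&1\\0&0&s&s\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1&1&s&s\\s&s&\frac32&\frac32\\s&s&\frac32&\frac32\\1&0&s&s\end{pmatrix}.$$
The first equals
$$(1,s,s,0)\otimes(1,0,\tfrac12,\tfrac12)+(0,s,s,0)\otimes(0,1,\tfrac12,\tfrac12)+(s-\tfrac12,\,1-s,\,1-s,\,s)\otimes(0,0,1,1),$$
and the second equals
$$(1,s,s,0)\otimes(\tfrac12,1,\tfrac14,\tfrac14)+(\tfrac12,\tfrac s2,\tfrac s2,1)\otimes(1,0,\tfrac12,\tfrac12)+(s-\tfrac12,\tfrac{3-s}2,\tfrac{3-s}2,s-\tfrac12)\otimes(0,0,1,1).$$
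All these vectors are polygonal, because $\frac12\le s\le\frac34$.

For $r\ge6$, partition the states according to the types of cuts $3,\dots,r-3$. Within one part, the coloring of the middle edges is fixed up to interchanging colors. The remaining types at the two ends can be chosen independently, so the profile of the part is a product $a\otimes b$.

The vector $a$ is a column of $NT^2$ with entries 1 and 2 multiplied by $s$. It is thus one of
$$(0,s,s,0),\qquad(1,s,s,1),\qquad(1,s,s,0),$$
all of which are polygonal. Reversing the strip shows that $b$ is polygonal too. Decompose each part separately.

**Case C2.** Both graphs have three nodes of degree 2. We list the numbers of red cluster edges at these nodes, up to order.

In $K_{1,1,3}$ the possibilities are $(1,1,0)$ and $(1,1,2)$, each in two ways. Its profile is twice that of $S_3$.

In the other graph, let the central triangle have $xy$ and $xz$ red and $yz$ blue. Both ear edges at $x$ are blue. Each of $y$ and $z$ has one red ear edge, and at least one of these goes to the ear on $yz$. This leaves three colorings. By symmetry, each ordering of $(1,1,0)$ or $(1,1,2)$ occurs twice with weight $1/2$, and each ordering of $(2,0,0)$ or $(0,2,2)$ occurs once with weight 1.

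So the profile is 1 on every even coloring except the monochromatic ones, where it is 0. It equals
$$(0,1,1,1)\otimes(1,\tfrac13,\tfrac13,\tfrac13)+(1,\tfrac23,\tfrac23,\tfrac23)\otimes(0,1,1,1).\qquad\square$$

### 5.3 The network of two completions

Fix two completions, with intersection $D$ and symmetric difference $S$. These sets may contain ports. Every node of $G$ meets 0, 2 or 4 edges of $S$. Call a red and blue coloring of $S$ *proper* if each color class forms a completion together with $D$.

We first identify some *forced pairs* of edges.

- At a node meeting two edges of $S$, these edges form a forced pair.
- Suppose $v$ meets four edges of $S$, two of which form a triangle with an edge of $D$. Those two form a forced pair, and so do the other two.

The second rule is unambiguous. If two such triangles shared an edge $vu$, then $u$ would meet two edges of $D$ and an edge of $S$. Call a node *active* if it meets four edges of $S$ and has no forced pairs.

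**Observation 2:** A coloring is proper if and only if each forced pair has both colors, each active node meets two red edges, and no triangle on active nodes is monochromatic.

These conditions are clearly necessary, and they give the right degrees. For sufficiency, we check that every triangle of $D\cup S$ with an inactive node contains a forced pair.

The triangle has at most one edge in $D$, since otherwise it would lie in one of the two completions. If it has one, its other edges form a forced pair. If it has none, we may assume that all its nodes meet four edges of $S$. At its inactive node, one forced pair leads to nodes that meet $D$, so the triangle uses the other forced pair.

Now consider the triangles of $S$ on active nodes. At a node $v$, call two edges related if they lie in a common triangle of this kind. A *corner* is a class, of size at least 2, of the equivalence relation this generates. A node has at most one corner, or else two corners of size 2.

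Each edge of these triangles joins two corners. The components of the resulting graph on corners are clusters, and their triangles are exactly the triangles under consideration.

The *network* of $(D,S)$ has the following gadgets.

- **G1:** Each forced pair is a gadget with two terminals of different colors. Both states have weight 1.
- **G2:** Each active node without a corner is a gadget with four terminals, exactly two of them red. Every state has weight 1.
- **G3:** Each cluster is a gadget as in Section 5.2. At a corner of size 3, the wire represents the fourth edge at that node.
- **G4:** At a node whose only corner has size 2, there is a gadget whose terminals are the other two edges and two new wires. Exactly two terminals are red. The weight is $s$ if the wires differ, and 1 otherwise.

The profiles of G2 and G4 are $(0,1,1,1)$ and $(0,1,s,s)$. Hence every gadget has a decomposition. Fix one for each, using Proposition 2 for the clusters.

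Terminals are joined by *links* of two kinds.

- An edge of $S\cap E$ outside the clusters has a terminal at each end. These are linked, and the link requires equal colors.
- A node with a corner of size 2 has two pairs of wires. The pairs are joined by two links, each of which requires opposite colors.

Only the terminals representing ports remain unlinked. A *network state* chooses a state for each gadget, and its weight is the product of their weights. It is *consistent* if it satisfies every link.

**Observation 3:** Every consistent state induces a proper coloring, and the consistent states inducing a given proper coloring have total weight 1.

By Observation 2, only nodes with a corner of size 2 need comment. The links there force exactly two of the four edges to be red. If the corner is monochromatic, the wires are determined and contribute weight 1. Otherwise there are two choices, each of weight $s^2=1/2$. This is the reason for the value of $s$.

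### 5.4 Strands

Given an ordered pair of completions, color the first red and the second blue, and perform the following experiment.

1. Choose a consistent state $x$ inducing this coloring, with probability $\operatorname{wt}(x)$.
2. For each gadget $g$, independently choose a cube $Q_g\ni x_g$ with probability $\beta(Q_g)/\operatorname{wt}(x_g)$.

Write $\mathbf Q=(Q_g)$. The outcome $(x,\mathbf Q)$ has probability
$$\prod_g\beta(Q_g),\tag{2}$$
which does not depend on $x$.

The links and the pairs of the chosen cubes form paths and cycles on the terminals. We call these *strands*. The paths end at ports. Switching every pair on a strand produces another consistent state in the same cubes.

## 6 The algorithm

Let $C$ be the absolute constant of Proposition 3 below, and put
$$\rho(\Lambda)=4m\,n^C\big((m+1)\Lambda\big)^{4C},\qquad \ell=3C^2n.$$
The structures of Section 5 are used only in the analysis.

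**Subroutine: Sampling with accuracy $\eta$**

**Step 0:** Set $M:=\emptyset$.

**Step 1:** Repeat the following $\lceil\rho(\Lambda)\,\ell\,(m\ln(1+\Lambda)+\ln\eta^{-1})\rceil$ times. With probability $1/2$, do nothing. Otherwise choose $e\in E$ uniformly and put $M':=M\Delta\{e\}$. If $M'$ is a tri-free simple 2-matching, replace $M$ by $M'$ with probability $\min(1,w(M')/w(M))$.

**Step 2:** Output $M$.

**Main Algorithm: Estimating $Z$**

**Step 0:** Order the edges $e_1,\dots,e_m$, and let $G_i=(V,\{e_1,\dots,e_i\})$. Put $\eta=\varepsilon/(8m(1+\Lambda))$.

**Step 1:** For each $i$, run the subroutine $\lceil\eta^{-2}\ln(8m)\rceil$ times on $G_i$. Let $\hat p_i$ be the fraction of outputs that avoid $e_i$.

**Step 2:** Output $\prod_i\hat p_i^{-1}$, or 0 if some $\hat p_i$ vanishes.

## 7 Proofs

We begin with the exchange theorem.

*Proof of Theorem 3.* For each pair of completions $X\cup P$ and $Y\cup P'$, perform the experiment of Section 5.4. The strands define a pairing of $P\Delta P'$. Put
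$$B(P,P',\mathcal P)=\sum_{X,Y}w(X)w(Y)\Pr(\text{the pairing is }\mathcal P).$$
The first identity is immediate.

For $a\in\mathcal P$, switching the strand with ends $a$ is an involution on outcomes. It changes the port sets to $P\Delta a$ and $P'\Delta a$. It preserves $D$, $S$ and $\mathbf Q$, and hence also $w(X)w(Y)$, the pairing and the probability (2). This gives the second identity. □

Next we interchange two solutions in small steps. Below, all constants implicit in $O(\cdot)$ are absolute.

**Proposition 3.** *There is an absolute constant $C$ with the following property. To each ordered pair $(X,Y)$ of tri-free simple 2-matchings one can assign a random sequence $X=R_0,R_1,\dots,R_L=Y$, with $L\le Cn$ and $X\cap Y\subseteq R_i\subseteq X\cup Y$, such that, writing $R_i^*=X\Delta Y\Delta R_i$:*

1. *$|R_i\Delta R_{i+1}|\le C$.*
2. *Each of $R_i$ and $R_i^*$ becomes a tri-free simple 2-matching after at most $C$ edges are deleted.*
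3. *For all $R,R^*\subseteq E$,*
$$\sum_{X,Y}\mathbb E\,\big|\{i:(R_i,R_i^*)=(R,R^*)\}\big|\le n^C.$$

*Proof.* We first construct the sequence and then verify its properties.

**Stage 1: The sequence.** Perform the experiment on the standard completions of $X$ and $Y$. If both ports at a node belong to $S$, they have the same color. In that case add a link between them that requires equal colors, and join the strands accordingly.

Switch all the pairs one at a time, proceeding along each strand and finishing one strand before starting the next. Then switch the gadgets without terminals. Let the order depend only on $D$, $S$ and $\mathbf Q$. This gives network states $z_0=x,z_1,\dots$, ending at $\bar x$ after $O(n)$ steps. Each of them violates at most two links.

Fix $D$, $S$, a time $t$ and a network state $z$. Given $\mathbf Q$, the condition $z_t=z$ determines $x$, and hence $(X,Y)$. By (2) and (1),
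$$\sum_{(X,Y)\text{ giving }(D,S)}\Pr(z_t=z)\le\prod_g\ \sum_{Q_g\ni z_g}\beta(Q_g)=\operatorname{wt}(z).\tag{3}$$

Let $R(z)$ consist of the edges of $G$ that lie in $D$ or are red in $z$. An edge whose link is violated takes its color from its first end, in a fixed order of $V$.

By Proposition 2, the sets $R(z_t)$ and $R(z_{t+1})$ differ in $O(1)$ edges, possibly together with all the middle edges of one strip or ring. In the latter case, list those middle edges by position along the strip or ring, in an order fixed by $(D,S)$. Insert the sets $R(z_t)\Delta I$ for the successive initial segments $I$ of this list.

Each gadget is switched at most three times, so the resulting sequence has length $O(n)$. It satisfies property 1. Each of its terms has the form $R(z_t)\Delta I$, where $I$ may be empty.

**Stage 2: Feasibility.** For a given term, call a node *exceptional* if it carries a terminal of a violated link, or if it meets both $I$ and $S\setminus I$. There are $O(1)$ such nodes, since those of the second kind lie at the two ends of the segment $I$.

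Delete the edges of $S$ at the exceptional nodes. These nodes retain only edges of $D$. At every other node, each color class together with $D$ had degree exactly 2, counting ports. So all degrees are now at most 2.

A triangle through an exceptional node loses an edge, because it has at most one edge in $D$. Any other triangle of $D\cup S$ has both colors in $z_t$, since it lies in a cluster or contains a forced pair. Either all or none of its edges lie in $I$, so it still has both colors. This proves property 2.

**Stage 3: Recovery.** Fix $(R,R^*)$. This pair determines $D\cap E=R\cap R^*$ and $S\cap E=R\Delta R^*$. Specify in addition:

- the time $t$;
- the last edge of $I$, if there is one;
- the exceptional nodes;
- at each exceptional node, which ports lie in $D$ and in $S$, and the colors of all terminals there.

There are $n^{O(1)}$ possibilities.

At a nonexceptional node, both color classes, together with $D$, use the standard ports for their degree. This is what the added links ensure. So the status and colors of these ports can be read from $R$ and $R^*$. We thus recover $(D,S)$, the network, $I$, and the coloring of the edges in $z_t$.

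All that remains undetermined in $z_t$ is the coloring of the wires at nonexceptional nodes with a corner of size 2. As in Observation 3, the choices at each such node have total weight 1. The exceptional nodes contribute factors of at most 1. By (3), each specification contributes at most 1 to the sum in property 3. □

We use the following theorem of Sinclair [17]. Consider a reversible Markov chain with stationary distribution $\pi$ that stays put with probability at least $1/2$. The *capacity* of a transition from $M$ to $M'$ is $\pi(M)$ times its probability. Suppose that $\pi(X)\pi(Y)$ units of flow can be sent from $X$ to $Y$, for all $X,Y$ simultaneously, along paths of length at most $\ell$, with each transition carrying at most $\rho$ times its capacity. Then the chain started at $M_0$ is within total variation distance $\eta$ of $\pi$ after $\rho\ell(\ln\pi(M_0)^{-1}+\ln\eta^{-1})$ steps.

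**Proposition 4.** *The chain of Section 6 has such a flow with $\rho=\rho(\Lambda)$ and $\ell=3C^2n$.*

*Proof.* The chain is reversible for $\pi$. A transition between $M$ and $M'$ has capacity $\mu/(2mZ)$, where $\mu=\min(w(M),w(M'))$.

In Proposition 3, let $M_i\subseteq R_i$ and $M_i^*\subseteq R_i^*$ be the feasible sets given by property 2, with $M_0=X$ and $M_L=Y$. Move from $M_i$ to $M_{i+1}$ by deleting edges down to their intersection and then adding edges. This takes at most $3C$ transitions. Route the flow from $X$ to $Y$ along the resulting random path.

Suppose this path uses the transition between $M$ and $M'$ on its way from $M_i$ to $M_{i+1}$. For $h=i$ or $h=i+1$, both $M$ and $M'$ are obtained from $R_h$ by deleting at most $3C$ edges. Therefore
$$w(X)w(Y)=w(R_h)\,w(R_h^*)\le\Lambda^{4C}\mu\,w(M_h^*).$$

Given the transition and $M_h^*$, there are at most $(m+1)^{4C}$ possibilities for $(R_h,R_h^*)$. Each index $h$ accounts for at most two uses of the transition. Apply property 3 and sum over all feasible sets $M_h^*$, whose weights total $Z$. The flow through the transition is at most
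$$2n^C\big((m+1)\Lambda\big)^{4C}\mu/Z,$$
which is $\rho(\Lambda)$ times its capacity. □

*Proof of Theorem 1.* We have $\pi(\emptyset)=1/Z\ge(1+\Lambda)^{-m}$. By Proposition 4 and Sinclair's theorem, the subroutine has the stated accuracy.

In $G_i$, the probability of avoiding $e_i$ is $p_i=Z(G_{i-1},w)/Z(G_i,w)$. Deleting an edge preserves feasibility, so $p_i\ge1/(1+\Lambda)$. By Hoeffding's inequality, with probability at least $3/4$ we have
$$|\hat p_i-p_i|\le2\eta\le\frac{\varepsilon p_i}{4m}\qquad\text{for all }i.$$
Since $Z=\prod_ip_i^{-1}$, the output is then within a factor $1\pm\varepsilon$ of $Z$. □

*Proof of Theorem 2.* Put $r_i=Z_{i-1}/Z_i$. Corollary 3.1 gives
$$r_i\le2n^2r_k\qquad(1\le i\le k\le\nu).\tag{4}$$
Multiply all edge weights by $\lambda$, and let
$$p(\lambda)=\frac{\lambda^jZ_j}{Z(G,\lambda w)}$$
be the resulting probability that $|M|=j$.

At $\lambda_0=1/(2m\Lambda)$, each edge is present with probability at most $1/(2m)$, so $\Pr(|M|\ge j)\le1/2$. At $\lambda_1=\max(1,4n^2q)$, inequality (4) shows that the terms $\lambda_1^iZ_i$ at least double at each step up to $i=j$, so $\Pr(|M|\ge j)\ge1/2$. Hence this probability equals $1/2$ at some $\lambda^*\in[\lambda_0,\lambda_1]$.

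Put $\rho=\rho(\lambda_1\Lambda)$. At $\lambda^*$, at least $1/4$ unit of the flow of Proposition 4 passes from cardinality $j$ to cardinality $j-1$. These transitions have total capacity at most $p(\lambda^*)$. Thus $p(\lambda^*)\ge1/(4\rho)$.

Consider the values $\lambda_0(1+1/n)^i$, $i\ge0$, that are at most $\lambda_1$. The last of them not exceeding $\lambda^*$ has $p(\lambda)\ge p(\lambda^*)/3$, because $j\le n$. By sampling, approximate $p$ at all these values within an additive error of $\varepsilon/(100\rho)$, with failure probability at most $\varepsilon/10$. Choose the value $\lambda$ with the largest result. Then $p(\lambda)\ge1/(16\rho)$, and we know $p(\lambda)$ within a factor $1\pm\varepsilon/6$.

Use Theorem 1, repeated to reduce its failure probability, to approximate $Z(G,\lambda w)$ within a factor $1\pm\varepsilon/6$. This yields an estimate of $Z_j=\lambda^{-j}p(\lambda)Z(G,\lambda w)$. To sample, draw sufficiently accurate samples for the weights $\lambda w$ and return the first one with $j$ edges. A total of $O(\rho\log(2/\varepsilon))$ trials suffices.

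Finally, suppose all weights are 1. By (4),
$$\Big(\frac{r_j}{2n^2}\Big)^{\nu-j+1}\le\prod_{k=j}^{\nu}r_k=\frac{Z_{j-1}}{Z_\nu}\le m^{j-1}.$$
If $j\le(1-\delta)\nu$, it follows that $r_j\le2n^2m^{1/\delta}$. □

**Note:** Two questions remain open here. One is whether the dependence on $q$ in Theorem 2 can be removed. The other is whether the unweighted 4-restricted simple 2-matchings have an FPRAS, which Theorem 5 does not exclude.
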